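# The Price of Equilibrium Stability in Facility Location with Insufficient Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of $m\ge2$ facilities of equal capacity $k\ge2$ on $[0,1]$, when $n>mk$ agents compete for them in a First-Come-First-Served game. Auricchio, Clough and Zhang call a mechanism Equilibrium Stable (ES) if all equilibria of this game have the same Social Welfare. We ask how much welfare this requirement costs. We consider deterministic mechanisms that are truthful whatever the other agents' positions, reports, strategies and priorities. This dominant-strategy form of absolute truthfulness holds for every percentile mechanism. As $m\to\infty$, either requirement alone allows an approximation ratio tending to $1$. Together they allow it if and only if $n\ge(2k-1)m-o(mk)$. Thus, for large capacities, demand must be about twice the supply. Below the threshold, we give two mechanisms that improve the known guarantees. With $\rho=n/(mk)$ and $k\to\infty$, the optimal ratio tends to $8/(3+2\rho)$ in two cases: for $m=2$ and $\rho\le3/2$, and for even $m\to\infty$ and $\rho\le5/4$.

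**Keywords:** Facility Location, Mechanism Design, Equilibrium Stability, Generalized Medians

## 1 Introduction

When facilities cannot serve everybody, their positions also decide who gets served. In the model of Aziz et al. [1], a mechanism locates a facility from the agents' reports, and the nearest agents are admitted. Auricchio, Clough and Zhang [2] extended the model to several facilities. The resulting First-Come-First-Served (FCFS) game can have Nash Equilibria (NE) of different Social Welfare (SW). They therefore restricted their attention to Equilibrium Stable (ES) mechanisms, for which this never happens.

The restriction looks harmless. Equilibria can differ in welfare only if some agent is equidistant from two facilities, and an arbitrarily small perturbation removes all such ties. Yet the results of [2] split into two regimes. For $m$ facilities of capacity $k$ and $n\ge2km$ agents, an ES percentile mechanism has ratio at most $1+\frac1{2m-1}$. For $n<(2k-1)m$, the mechanisms of [2] use at most two locations, and their ratios stay away from $1$.

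Is the second regime a shortcoming of those mechanisms, or is it the price of stability? We show that the mechanisms can be improved, but that the threshold cannot be moved without giving up truthfulness in dominant strategies.

### Our Contribution

Let $m,k\ge2$, and set
$$K=mk<n,\qquad \rho=n/K,\qquad D=(2k-1)m-n.$$
The *loss* of an equilibrium is $K$ minus its SW. All mechanisms are deterministic.

We call a mechanism *robustly truthful* if no agent gains by lying, whatever the positions, reports, strategies and priorities of the others. This is stronger than the absolute truthfulness of [2], where the others report truthfully. Our mechanisms therefore meet the definition of [2], while our lower bounds are proved only for the robust notion.

First, we give two robustly truthful and ES mechanisms. For even $m$ and $\rho\le3/2$, the Anchored mechanism has ratio at most $8/(3+2\rho)<8/5$ (Theorem 2). For $\rho\le2$, the Heavy-Ends mechanism has ratio at most $2/\rho+o(1)$ as $m,k\to\infty$ (Theorem 3). In the same limit, the guarantees of [2] for $\rho<2$ are at best $\max\{2/\rho,4/3\}$.

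Our main result is that every robustly truthful and ES mechanism has worst-case loss at least $3D/8$. The constant improves to $1/2-o(1)$ near the threshold (Theorem 4). We assume neither anonymity nor unanimity. This has three consequences (Theorem 5):

1. As $m\to\infty$, the optimal ratio tends to $1$ exactly when $\max\{D,0\}=o(K)$.
2. For large $k$ and large even $m$, the Anchored mechanism is asymptotically optimal on $\rho\le5/4$. The loss of Heavy-Ends is asymptotically optimal as $\rho$ increases to $2$.
3. For $m=2$, $\rho\le3/2$ and $k\to\infty$, the optimal ratio tends to $8/(3+2\rho)$. The best ratio in [2] tends to $2/\rho$.

Lastly, either requirement alone permits the ratio $1+O(\log m/m)$ for every $n>K$ (Theorem 6). The threshold is thus caused by their combination.

### Related Work

Moulin [3] and Border and Jordan [4] described truthful rules for one facility on a line through generalized medians. Procaccia and Tennenholtz [5] began the study of their approximation ratios, and Sui et al. [6] analysed percentile mechanisms. Facilities with enough capacity for all agents are treated in [7, 8, 9].

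For one facility with insufficient capacity, Aziz et al. [1] proved that the mechanisms truthful for all positions and reports of the others are the generalized medians. Our Theorem 1 adapts their argument to several facilities. From [2] we take the greedy construction of equilibria, the spacing of ranks that makes a percentile mechanism ES, and the idea of refuting stability with agents halfway between two facilities.

Auricchio and Zhang [10] studied a Bayesian version of the problem. They showed that no ES percentile mechanism for two facilities is asymptotically optimal once the capacity reaches two thirds of the population. We know of no earlier lower bound on the cost of stability beyond percentile mechanisms.

Two other ingredients have precedents. Evenly spaced phantoms appear in the Uniform Phantom mechanism (see [11]), and logarithmic lengths of greedy matchings on an interval appear in [12].

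## 2 Setting Statement

The agents are located at $\vec x\in[0,1]^n$ and the facilities at $\vec y\in[0,1]^m$. We also write
$$\Delta=n-K,\qquad F=(k-1)m,\qquad\text{so that}\qquad D=F-\Delta.$$
We denote by $N(w)$ the number of agents in $[0,w]$.

### 2.1 First-Come-First-Served Game

One agent is *ahead* of another at a facility if it is closer, or equally close and earlier in a priority order. Each agent $i$ picks a facility $\sigma_i\in[m]$, and each facility admits the first $k$ agents who picked it. The utility $u_i(\vec x,\vec y;\vec\sigma)$ is $1-|x_i-y_{\sigma_i}|$ if $i$ is admitted, and $0$ otherwise. The *cost* of $i$ is $1-u_i$. All equilibria are pure.

Each facility has $k$ *seats*, and a *site* is a point hosting at least one facility. The *length* of a seat is its distance from its occupant, or $1$ if it is empty. The loss is then the total length of the seats. Since an agent can take any empty seat or displace a farther occupant, every NE satisfies:

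> **(S)** No agent and seat are at a distance smaller than both the cost of the agent and the length of the seat.

The *greedy routine* of [2, Theorem 1] repeatedly matches a free agent and a free seat at minimum distance. Ties between agents follow the priority order, while ties between seats may be broken arbitrarily. Every run gives a NE, because any facility that an agent would prefer was filled by agents ahead of it.

**Example 1.** Let $m=k=2$, $\vec x=(0.3,0.4,0.5,1,1)$ and $\vec y=(0.3,0.5)$. The agent at $0.4$ may take either site, and leaves the last seat to an agent at $1$. The resulting losses are $0.6$ and $0.8$.

### 2.2 Mechanism Design Aspects

A mechanism is a map $M:[0,1]^n\to[0,1]^m$.

**Definition 1.** $M$ is *robustly truthful* if
$$\max_{\sigma_i}u_i\big(\vec x,M(x_i,\vec x\,'_{-i});\vec\sigma\big)\ \ge\ \max_{\sigma_i}u_i\big(\vec x,M(x_i',\vec x\,'_{-i});\vec\sigma\big)$$
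for every agent $i$, true positions $\vec x$, reports $\vec x\,'$, strategies $\vec\sigma_{-i}$ and priority order.

Absolute truthfulness is the case $\vec x\,'_{-i}=\vec x_{-i}$, for a fixed priority order.

**Definition 2.** $M$ is *ES* if, on every instance, all NE induced by $M(\vec x)$ have the same SW. We denote by $L(M)$ the supremum of the loss over all instances and their NE. The ratio $ar(M)$ is the supremum of $SW_{opt}/SW$, where $SW_{opt}$ is the best SW over all placements and their NE.

Since $SW_{opt}\le K$, we have $ar(M)\le K/(K-L(M))$.

**Theorem 1.** *The following are equivalent.*

1. *$M$ is robustly truthful.*
2. *If replacing one report $x_i$ with $x_i'$ changes the output from $\vec y$ to $\vec y\,'$, then each $y_j$ lies weakly between $x_i$ and $y_j'$.*
3. *For all $j$ and $w$, whether $M_j(\vec x)\le w$ holds depends only on the set $\{i:x_i\le w\}$, and it remains true if this set grows.*

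*Proof.* (1)⇒(2). Give $i$ the lowest priority. For each facility other than $j$, let $k$ other agents whose true position is $x_i$ pick it. Then $i$ can be admitted only at $j$, and at least $k$ other agents remain. If they avoid $j$, truthfulness gives $|x_i-y_j|\le|x_i-y_j'|$.

Suppose that $x_i$ lies strictly between $y_j$ and $y_j'$. Let the remaining agents be located at $y_j$ and pick $j$. Then $i$ is rejected when truthful and has positive utility when lying, a contradiction.

(2)⇒(1). We have $|x_i-y_j'|=|x_i-y_j|+|y_j-y_j'|$. By the triangle inequality, whoever is ahead of $i$ at $y_j$ is also ahead at $y'_j$. Lying thus improves neither the distance nor the rank of $i$ at any facility.

(2)⇔(3). Each statement is equivalent to the following one: if $x_i<x_i'$ and $y_j\ne y_j'$, then $x_i\le y_j<y_j'\le x_i'$. For (2), apply it in both directions. For (3), consider every $w$ between $y_j$ and $y_j'$, and for the converse change the reports one at a time. ∎

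A percentile mechanism puts each facility at a fixed order statistic of the reports, so it satisfies (3). From now on, profiles are sorted: $x_1\le\dots\le x_n$.

## 3 Truthful and Equilibrium Stable Mechanisms

### 3.1 Mechanisms with Two Sites

The tie in Example 1 matters because distant agents fill the seat that is left over. Our first mechanism keeps two sites so far apart that at most $\Delta$ agents can be distant.

Let $m$ be even and $n\le3K/2$. Set
$$C=\frac K2,\qquad E=C-\Delta\ge0,\qquad \theta=\frac14+\frac{\Delta}{4C}\le\frac12,\qquad q(z)=\frac C2-2Ez.$$
The function $q$ is non-increasing, and $q(\theta)=\Delta^2/(2C)>0$.

**Mechanism 1 (Anchored).** Let $u$ be the least $z\in[0,\theta]$ with $N(z)\ge q(z)$, or $u=\theta$ if there is none. Define $g$ in the same way from the reflected reports $1-x_i$. Place $m/2$ facilities at $u$ and $m/2$ at $v=1-g$.

**Theorem 2.** *For even $m$ and $K<n\le3K/2$, the Anchored mechanism is robustly truthful and ES. Its loss is at most $\Lambda=(3K-2\Delta)/8$, and its ratio is at most $8/(3+2\rho)$.*

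*Proof.* We have $u\le w$ if and only if $w\ge\theta$ or $N(w)\ge q(w)$. Hence $u$ has property (3) of Theorem 1, and therefore property (2). By reflection, $v$ has property (2) as well. This proves truthfulness.

Let $\tau=\min\{q(u),N(u)\}\le C/2$. At most $\tau$ agents lie strictly left of $u$, and at least $\tau$ lie weakly left of it. Notice that $\Lambda=C/2+E/4=C(1-\theta)$. We have
$$\tau u+(C-\tau)(1-u)=\frac C2+\Big(\frac C2-\tau\Big)(1-2u)\le\Lambda.\tag{1}$$
Indeed, if $u<\theta$, then $\tau=q(u)$ and the expression equals $C/2+2Eu(1-2u)$. If $u=\theta$, it is at most $C(1-\theta)$. Define $\tau^*$ symmetrically, so that (1) also holds for $(\tau^*,g)$.

If $u=v$, then $\theta=1/2$ and $n=3C$. At least $K$ agents lie at the site, and the loss is $0$. Assume now that $d=(v-u)/2>0$.

**Stability.** We first show that at most $\Delta$ agents lie outside $(u-d,v+d)$. There are at most $q(u)$ of them on the left, and none unless $3u+g\ge1$. There are at most $q(g)$ on the right, and none unless $u+3g\ge1$.

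If both inequalities hold, then $u+g\ge1/2$ and $q(u)+q(g)\le C-E=\Delta$. If only the first holds, then $u\ge\frac{1-\theta}3=\frac14-\frac\Delta{12C}$, so $q(u)\le2\Delta/3$. The remaining case is symmetric. Hence at least $K$ agents lie in $(u-d,v+d)$.

*Case 1: each site has fewer than $C$ agents at distance less than $d$.* By (S), these agents are served at that site. The agents at the midpoint are at least as many as the remaining seats. If one of these seats were longer than $d$, an agent at the midpoint would be unserved, against (S). So, in every NE, the lengths at each site are the $C$ smallest distances from that site.

*Case 2: a site, say $u$, has at least $C$ agents at distance less than $d$.* The first $C$ agents at $u$ strictly prefer $u$ and can always enter there, so they are served at $u$ in every NE. By (S), the lengths at $v$ are the $C$ smallest distances from $v$ among the other agents.

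In both cases, the loss does not depend on the NE.

**Loss.** Consider the affine function
$$\Phi(p)=\tau u+(C-\tau)(p-u)+\tau^*g+(C-\tau^*)(v-p).$$
By (1), $\Phi(v)\le\Lambda-(C-\tau-\tau^*)g\le\Lambda$. Likewise $\Phi(u)\le\Lambda$. Since $x_C\in[u,v]$, sending the $C$ leftmost agents to $u$ and the $C$ rightmost agents to $v$ has total length at most $\Phi(x_C)\le\Lambda$. This settles Case 1.

In Case 2, the positions served at $u$ are $x_{\alpha+1},\dots,x_{\alpha+C}$ for some $\alpha$, which we take minimal. If $\alpha\le\Delta$, the $C$ rightmost positions remain available to $v$, and the same comparison applies.

Let then $\alpha>\Delta$, and set $p=x_{\alpha+C}\in[u,v)$. By minimality $x_\alpha<p$, and $x_\alpha$ is no closer to $u$ than $p$ is. Hence $x_\alpha<u$, $\alpha\le\tau$ and $p\le2u$. The total length at $u$ is at most $(\tau-\alpha)u+(C+\alpha-\tau)(p-u)$. To bound the length at $v$, use the ranks above $\alpha+C$ together with $\alpha-\Delta$ of the first $\alpha$ ranks. The loss is then at most
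$$\Phi(p)-\alpha(2u-p)+(\alpha-\Delta)p.$$
This is affine in $p$, so it suffices to bound it at $p=u$ and $p=2u$. At $p=u$ it equals $\Phi(u)-\Delta u\le\Lambda$. Since $\alpha-\Delta\le q(u)-\Delta\le E/2-2Eu$, its value at $p=2u$ is at most
$$\frac C2+\Big(\frac C2-\tau^*\Big)(1-2g-2u)+Eu(1-4u).\tag{2}$$
If $g<\theta$, then $C/2-\tau^*=2Eg$. As $2g(1-2u-2g)\le(1-2u)^2/4$, expression (2) is at most $C/2+E(1/4-3u^2)\le\Lambda$. If $g=\theta$, then $C/2-\tau^*\ge E/2$, and (1) bounds (2) by $\Lambda-Eu+Eu(1-4u)\le\Lambda$.

Finally, $K-\Lambda=(3K+2n)/8$, which gives the ratio. ∎

### 3.2 Beyond Two Sites

For $n<(2k-1)m$, only mechanisms with one or two sites are considered in [2]. Many more sites are possible if we let their sizes differ.

**Mechanism 2 (Heavy-Ends).** Let $c=\min\{m-2,\lfloor\Delta/(k-1)\rfloor\}$. Form $c+2$ stacks of facilities. The first has $\lceil(m-c)/2\rceil$ facilities, the last has $\lfloor(m-c)/2\rfloor$, and the others have one each. Let $K_l$ be the capacity of stack $l$. Place stack $l$ at $x_{i_l}$, where $i_1=1$ and $i_{l+1}=i_l+K_l+K_{l+1}-1$.

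The last rank is $K+c(k-1)\le n$, so this is a well-defined percentile mechanism.

**Theorem 3.** *For all $m,k\ge2$ and $n>K$, Heavy-Ends is robustly truthful and ES. Its loss is at most*
$$k\max\Big\{1,\Big\lceil\frac{D}{2(k-1)}\Big\rceil\Big\}.$$

*Proof.* Truthfulness follows from Theorem 1. By the choice of the ranks, the closed interval between any two distinct sites contains at least as many agents as seats.

Fix a NE. We claim that an agent whose distance from a site is less than the length of some seat there is served at that site. Otherwise, take a counterexample with position $x$ and site $z$ for which $\delta=|x-z|$ is minimal. By (S), every agent at $x$ is served within distance $\delta$. One of them is served away from $z$, so $\delta>0$, and by reflection we may assume $x>z$.

Let $z'>z$ be the rightmost site serving an agent at $x$. By minimality, all agents in $[z,x)$ are served at $z$, and all agents in $(x,z']$ are served at $z'$. Thus every agent in $[z,z']$ has a seat in $[z,z']$, and none has a seat at $z$ longer than $\delta$. Such a seat exists, so the interval has more seats than agents. This contradiction proves the claim.

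The lengths at each site are therefore the smallest distances from that site, and the mechanism is ES.

A site shared by several stacks hosts enough agents to fill it at length $0$. Any other stack $l\le c+1$ has total length at most $K_l(x_{i_l+K_l-1}-x_{i_l})$. For $l=c+2$, the bound is $K_l(x_{i_l}-x_{i_l-K_l+1})$. These ranges of ranks are disjoint, so the loss is at most $\max_lK_l=k\lceil(m-c)/2\rceil$. This is the stated quantity. ∎

## 4 Lower Bounds for All Robustly Truthful Mechanisms

**Theorem 4.** *Let $m,k\ge2$ and $n>K$. Every robustly truthful and ES mechanism $M$ satisfies*
$$L(M)\ge\min\Big\{\frac{3F-2\Delta}8,\ \frac{5D}{12}\Big\},$$
*and hence $L(M)\ge3D/8$. If $m=2$, then $L(M)\ge(3F-2\Delta)/8$. If $D>0$, then also*
$$L(M)\ge\big(1-3^{-F/(2D)}\big)\frac D2.$$

We split the facilities into blocks that move together. Stability forces consecutive blocks to be many ranks apart. When agents are few, an outer block is pushed to such an extreme rank that a small group can draw it away from everybody else.

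### 4.1 Blocks of Facilities

Fix $M$, and number the facilities from left to right on each profile. Let $a_j(t)$ be the position of the $j$-th facility when agents $1,\dots,t$ are at $0$ and the rest are at $1$. By Theorem 1, $a_j$ is non-increasing, and on every sorted profile
$$y_j\le w\iff a_j(N(w))\le w\qquad(0\le w<1).\tag{3}$$
In particular, a facility in $(0,1)$ lies at a report or at one of the values $a_j(t)$.

Let $B=\{e,\dots,f\}$ be a group of $b$ consecutive facilities. For $0\le t\le n-b$, set
$$I_B(t)=[a_f(t+b),\,a_e(t)].$$
A *state* of $B$ is a pair $(t,z)$ with $z\in I_B(t)$. By (3), for such a pair, all of $B$ lies at $z$ whenever $x_{t+1}=\dots=x_{t+b}=z$. Both endpoints of $I_B(t)$ are non-increasing in $t$.

We call $B$ *tight* if $I_B(t-1)$ and $I_B(t)$ intersect for every $1\le t\le n-b$, that is, if $a_f(t+b-1)\le a_e(t)$. The union of the $I_B(t)$ is then an interval, which we call the *range* of $B$.

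Single facilities are tight. Partition $[m]$ into as few tight groups $B_1,\dots,B_r$ as possible, listed from left to right, and call them *blocks*. These notions are symmetric under the reflection $(t,z)\mapsto(n-b-t,1-z)$.

In the next three lemmas, $B=\{e,\dots,f\}$ and $B'=\{f+1,\dots,f'\}$ are consecutive blocks of sizes $b$ and $b'$. Their states are written $(t,z)$ and $(t',z')$. The *gap* of a pair of states is $s=t'-t-b$.

**Lemma 1.** *Some pair of states has $s=1$ and $z<z'$.*

*Proof.* Otherwise, $a_{f+1}(t+b+1)\le a_f(t+b)$ for $0\le t\le n-b-b'-1$. For $1\le t\le n-b-b'$ we then get
$$a_{f'}(t+b+b'-1)\le a_{f+1}(t+b)\le a_f(t+b-1)\le a_e(t).$$
So $B\cup B'$ is tight, against the minimality of $r$. ∎

### 4.2 Stability Separates the Blocks

A pair of states is *admissible* if
$$\big(t=0\ \text{ or }\ z'<3z\big)\quad\text{and}\quad\big(t'=n-b'\ \text{ or }\ 1-z<3(1-z')\big).$$
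For $z<z'$, the inequalities say that agents at the midpoint reach the two sites before agents at $0$ or $1$ do.

**Lemma 2.** *An admissible pair with $z<z'$ and $s\ge1$ has $s\ge(k-1)(b+b')$.*

*Proof.* Let $d=(z'-z)/2$ and $t^*=n-t'-b'$. Place $t,b,s,b',t^*$ agents at $p,z,z+d,z',1$, respectively. Here $p>0$ is so small that no value $a_j(\cdot)$ lies in $(0,2p]$, that $z+z'\ne1+p$, and that $2p<z-d$ if $t>0$. Then $B$ is at $z$, $B'$ is at $z'$, and no site lies between them. The agents at $p$ and at $1$ are farther than $d$ from both sites.

Run the greedy routine. The agents at $z$ and $z'$ leave at least $(k-1)b$ and $(k-1)b'$ free seats there. Suppose that $s<(k-1)(b+b')$. Then the agents at the midpoint can all be seated at $z$ and $z'$ in two ways that differ in the choice of one agent.

List from left to right the other $Q=K-b-b'-s$ seats. The two lists agree except in one entry, which is $z$ in one and $z'$ in the other. All these seats get filled, since $t+t^*>Q$. The agents at $p$ take them from the left, and those at $1$ take them from the right. (The order within $[0,p]$ does not affect the total length, as all those seats are nearer to $p$ than to $1$ by the same amount.)

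So the $i$-th seat goes to the left group if $i\le Q-t^*$, and to the right group if $i>t$. Otherwise neither group runs out before reaching it, and it goes to the nearer one.

The two losses thus differ only through the exceptional seat. As a function of its position $w$, its length is $w-p$, or $1-w$, or $\min\{w-p,1-w\}$. Each of these functions takes different values at $z$ and $z'$. Hence $M$ is not ES, a contradiction. ∎

It remains to exclude that two blocks overlap in rank on part of the interval.

**Lemma 3.** *An admissible pair with $z<1$ and $z'>0$ has $s\ge1$.*

*Proof.* For $0\le i\le n-b-b'-1$, write $I_B(i)=[\lambda_i,\mu_i]$ and $I_{B'}(i+b+1)=[\lambda_i',\mu_i']$. By Lemma 1, $\lambda_i<\mu_i'$ for some $i$. In particular, $\mu_0'>0$.

Call $i$ *touching* if $\mu_i\ge\lambda_i'$, $\mu_i>0$ and $\lambda_i'<1$. We first show that no index is touching.

A touching index has $\mu_i'\le\lambda_i$. Otherwise, the segment from $(\mu_i,\lambda_i')$ to $(\lambda_i,\mu_i')$ enters the region $z<z'$ at a point $(w,w)$ with $0<w<1$. Just past this point we find an admissible pair of gap $1$, against Lemma 2.

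Let $i$ be touching and not the last index. By tightness,
$$\lambda'_{i+1}\le\lambda_i'\le\mu_i'\le\lambda_i\le\mu_{i+1}.$$
If $\mu_i'>0$, then $i+1$ is touching too. If $\mu_i'=0$, then $\mu'_j=0$ for all $j\ge i$. By induction, $\mu_j'\le\lambda_j$ for all $j\ge i$. By reflection, the same holds for all $j\le i$. This contradicts Lemma 1, so no index is touching.

Now suppose that the given pair has $s\le0$. Choose an index $i\le t$ with $i+b+1\ge t'$, and set $\tilde z=\max\{z,\lambda_i\}$ and $\tilde z'=\min\{z',\mu_i'\}$. The states $(i,\tilde z)$ and $(i+b+1,\tilde z')$ are still admissible and have gap $1$. By Lemma 2, $\tilde z\ge\tilde z'$.

If $\tilde z=0$, then $z=0$, and admissibility forces $i=t=0$. But then $\tilde z'=\min\{z',\mu'_0\}>0$, which is impossible. So $\tilde z>0$, and by reflection $\tilde z'<1$. Thus $i$ is touching, a contradiction. ∎

### 4.3 From Separation to Loss

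**Lemma 4.** *Let $(t,z)$ be a state of a block of size $b$, with $z\le1/2$. On the profile with $t$ agents at $0$, $b$ agents at $z$ and the rest at $1$, the loss is at least*
$$(k-1)b(1-z)-t(1-2z).$$

*Proof.* At least $(k-1)b$ seats at $z$ are not taken by the $b$ agents placed there. At most $t$ of them are taken by agents at $0$, with length $z$. The others have length at least $1-z$. ∎

*Proof of Theorem 4.* Write $L=L(M)$, $b_l=|B_l|$ and $F_l=(k-1)b_l$. Given a target $w_l\in(0,1)$, we select a state $(t_l,z_l)$ of $B_l$ as follows. The point $z_l$ is the point of the range nearest to $w_l$. We take $t_l=0$ if $z_l<w_l$, and $t_l=n-b_l$ if $z_l>w_l$. If $z_l=w_l$, any state at this point will do.

Applying Lemma 4, or its reflection, to the largest block with target $1/2$ gives
$$L\ge F/(2r).\tag{4}$$
If $r=1$, all the claims follow. Let then $r\ge2$.

By Lemma 1, selected states of consecutive blocks have $z_l<1$ and $z_{l+1}>0$. If they are admissible, Lemma 3 gives $t_l<n-b_l$ and $t_{l+1}>0$, so
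$$z_l\le w_l\quad\text{and}\quad z_{l+1}\ge w_{l+1}.\tag{5}$$
Suppose that the targets increase and that all consecutive pairs are admissible. Then Lemma 2 gives $t_{l+1}-t_l-b_l\ge F_l+F_{l+1}$ for every $l$. Summing, with $t^*=n-t_r-b_r$, we obtain
$$(F_1-t_1)+(F_r-t^*)\ge D.\tag{6}$$

We now choose the targets. Let $h_r=\frac14\,3^{1-r/2}$ for even $r$, and $h_r=\frac12\,3^{(1-r)/2}$ for odd $r$. Set $c_l=3^{l-1}h_r$ for $l\le\lceil r/2\rceil$, and $c_{r+1-l}=1-c_l$. For a small $\varepsilon>0$, let $w_l=(1-\varepsilon)c_l+\varepsilon/2$. Then
$$w_l<w_{l+1}<3w_l\quad\text{and}\quad1-w_l<3(1-w_{l+1}).$$
Hence a pair with $z_l\ge w_l$ and $z_{l+1}\le w_{l+1}$ is admissible.

**Case $r\ge3$.** Suppose that $z_l<w_l$ for some $l\ge2$, and take the least such $l$. Either $z_{l-1}\ge w_{l-1}$, or $l=2$, $t_1=0$ and $z_2<1/2$. In both cases the states of $B_{l-1}$ and $B_l$ are admissible, which contradicts (5). So $z_l\ge w_l$ for $l\ge2$. By reflection, $z_l\le w_l$ for $l\le r-1$.

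All inner blocks are thus on target. Moreover, either $z_1=w_1$, or $t_1=0$ and $z_2\le1/2$, and the same holds in reflected form for $B_r$. So all consecutive pairs are admissible.

Lemma 4 gives $L\ge(1-w_1)(F_1-t_1)$, and its reflection gives $L\ge(1-w_1)(F_r-t^*)$. Using (6) and letting $\varepsilon\to0$, we find
$$L\ge(1-h_r)D/2.\tag{7}$$
Since $h_r\le1/6$, this yields $L\ge5D/12$.

**Case $r=2$.** Let $u$ be the maximum of the range of $B_1$, and $v$ the minimum of the range of $B_2$. Inequality (6) now reads $t_1+t^*\le\Delta$.

Suppose first that $u>1/4$ and $v<3/4$. For small $\varepsilon$ we have $z_1\ge w_1$ and $z_2\le w_2$. The pair is admissible, and by (5) both blocks are on target. Adding the two bounds from Lemma 4 and letting $\varepsilon\to0$ gives $2L\ge\frac34F-\frac12\Delta$.

Otherwise, by reflection, assume $u\le1/4$. Use the state $(0,u)$ for $B_1$ and the target $w_2=\frac{2+u}3-\varepsilon$ for $B_2$. Either $z_2\le w_2$ or $t^*=0$, so the pair is admissible. As before, Lemmas 3 and 2 give $z_2\ge w_2$ and $t^*\le\Delta$. Let $g=\frac{1-u}3\in[\frac14,\frac13]$. As $\varepsilon\to0$, Lemma 4 yields
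$$L\ge F_1(1-u)\quad\text{and}\quad L\ge F_2(1-g)-\Delta(1-2g).$$
Since $\frac{1-2g}{1-g}\le\frac23$, we get
$$F-\frac23\Delta\le L\Big(\frac1{1-u}+\frac3{2+u}\Big)\le\frac83L.$$
The last step holds because the bracket is convex in $u$, with values $5/2$ at $0$ and $8/3$ at $1/4$.

In both subcases $L\ge(3F-2\Delta)/8\ge3D/8$, so (7) also holds for $r=2$. This proves the first two claims, since $m=2$ implies $r\le2$.

For the last claim we may assume $L<D/2$. Then (4) gives $r>F/D$, and we conclude from (7) and $h_r\le3^{-r/2}$. ∎

## 5 The Price of Equilibrium Stability

### 5.1 The Optimal Approximation Ratio

Let $R=R(m,k,n)$ be the infimum of $ar(M)$ over all robustly truthful and ES mechanisms.

**Theorem 5.** *Let $m,k\ge2$ and $n>K$.*

1. *Along any sequence with $m\to\infty$, we have $R\to1$ if and only if $\max\{D,0\}/K\to0$.*
2. *Let $m,k\to\infty$ and $n/K\to\rho\in[1,2)$. Every limit point of $1-1/R$ lies between $\big(1-3^{-1/(4-2\rho)}\big)(1-\rho/2)$ and $1-\rho/2$. If $m$ is even and $\rho\le5/4$, then $R\to8/(3+2\rho)$.*
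3. *If $m=2$ and $n\le3k$, then $R=8/(3+2\rho)+O(1/k)$.*

*Proof.* All the bounds of Theorem 4 come from the profiles of Lemma 4, which occupy at most three points. If these points host $n_1,n_2,n_3$ agents, then $\sum_i\lfloor n_i/k\rfloor\ge m-2$. So $m-2$ facilities can be filled at length $0$, and $SW_{opt}\ge K-2k$. Each bound $\beta$ of Theorem 4 therefore gives
$$R\ge\frac{K-2k}{K-\beta}.$$
Together with Theorems 2 and 3, this proves (1) and (2). For (2), note that $F/K\to1$ and $D/K\to2-\rho$, and that $\frac{5-2\rho}8\le\frac{5(2-\rho)}{12}$ exactly when $\rho\le5/4$.

In (3), the upper bound is Theorem 2. For the lower bound, suppose first that $M$ has two blocks. Since $t_1,t^*\le\Delta$, the profiles used in the case $r=2$ have at least $K-1$ agents at one endpoint. Thus $SW_{opt}\ge K-1$ on them, and
$$ar(M)\ge\frac{K-1}{K-(3F-2\Delta)/8}=\frac{8(K-1)}{3K+2n+6}.$$

Suppose now that $M$ has one block, and take a state $(t,z)$ with $t=\lfloor(n-2)/2\rfloor$. Place $t$ agents at $0$, two at $z$ and the rest at $1$. The SW of $M$ is at most $2+t(1-z)+(n-2-t)z\le(n+3)/2$. One facility at each endpoint achieves at least $K-2$. Since $n\le3k$ implies $n/2\le(3K+2n)/8$, the claim follows. ∎

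### 5.2 Each Requirement Alone

Let $H_j$ denote the $j$-th harmonic number.

**Theorem 6.** *Let $n>K$ and $\beta=(k-1)(1+H_{m-1}/2)$. There is a robustly truthful mechanism with loss at most $\beta$ in every NE. There is also an ES mechanism, not required to be truthful, with loss at most $\beta+1$. Both have ratio $1+O(\log m/m)$.*

*Proof.* Take the percentile mechanism $y_j=x_{(j-1)k+1}$ and any assignment satisfying (S). Fix $\delta\in(0,1)$. Call a seat *long* if its length exceeds $\delta$, and an agent *poor* if its cost exceeds $\delta$. By (S), poor agents are farther than $\delta$ from long seats. The poor agents therefore split the long seats into at most $m$ runs, any two of which are more than $2\delta$ apart.

Let a run span $[z,z']$. No agent in this interval is poor. None is served outside it either, since it would then violate (S) with a long seat at $z$ or $z'$. By the choice of the ranks, the seats in $[z,z']$ outnumber its agents by at most $k-1$. So the run has at most $k-1$ long seats.

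For $j\ge1$, there are more than $j$ runs only if $\delta<1/(2j)$. The loss is the integral over $\delta$ of the number of long seats, so it is at most $\beta$.

For the second mechanism, move each facility by at most $1/K$ to a point of $(0,1)$. Do this so that no agent is equidistant from two facilities, and so that all strict inequalities among the numbers $|x_i-y_j|$ and $1$ persist.

Every NE then contains every match of the greedy routine, by induction on its steps. Indeed, the next agent is ahead of all other free agents at its facility, and strictly prefers that facility to all others with free seats. Hence the mechanism is ES. Its assignment satisfies (S) for the unperturbed positions too, so its loss is at most $\beta+1$. ∎

## 6 Conclusion and Future Works

Equilibrium stability concerns only exact ties, and a designer who knows the agents' positions can avoid these at little cost. A robustly truthful mechanism has no such freedom. It must lose a constant fraction of the welfare whenever $n$ falls short of $(2k-1)m$ by a constant fraction of the capacity.

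Three questions remain open. The first is the exact limiting ratio for many facilities when $5/4<\rho<2$, where our bounds do not meet. The second is whether Theorem 4 holds under absolute truthfulness alone, since our proof of Theorem 1 lets the other agents' positions differ from their reports and also chooses the priority order. The third is whether randomization can move the threshold.
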